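# Accelerated Proximal Gradient Descent for Nonseparable Piecewise Convex Problems: Rate $o(1/k^2)$ Without Identifying the Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li (2023) obtained a local $O(1/k^2)$ rate, without the Kurdyka-Łojasiewicz (KŁ) property, for a smooth convex loss plus a separable piecewise convex regularizer. Their method is built from the individual pieces, and their analysis needs endpoint conditions that force the iterates to settle on one piece. We remove separability, the endpoint conditions and the need to know the pieces. For any regularizer that is a minimum of finitely many closed convex functions, we give a deterministic method whose iterates converge to a local minimizer with objective error $o(1/k^2)$. The method sees the regularizer only through its values and its proximal mapping. It uses one gradient per iteration and, on average, a bounded number of proximal evaluations. The same rate holds for every locally star-convex regularizer, with $O(\log k)$ proximal evaluations per iteration. The main tool is a bisection at a frozen gradient, whose cost is amortized against the progress it certifies.

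## 1 INTRODUCTION

Sparsity and other combinatorial structure in statistical models lead to problems of the form

$$\min_{x\in\mathbb R^d}F(x)=g(x)+h(x),\tag{1}$$

where $g$ is smooth and convex and $h:\mathbb R^d\to(-\infty,+\infty]$ may be nonconvex and discontinuous. We ask when the gradient of $g$ and the proximal mapping of $h$ suffice to approach a local minimizer at Nesterov's rate. We consider two classes of regularizers.

**Definition 1.1.** The function $h$ is *piecewise convex* if $h=\min_{1\le j\le M}h_j$, where each $h_j$ is proper, lower semicontinuous and convex. The piece $h_j$ is *active* at $x$ if $h_j(x)=h(x)$.

**Definition 1.2.** Two points $x,u\in\operatorname{dom}h$ are *linked* if

$$h((1-\theta)x+\theta u)\le(1-\theta)h(x)+\theta h(u)\qquad\text{for all }\theta\in[0,1].$$

The function $h$ is *locally star-convex* if each $x^*\in\operatorname{dom}h$ is, for some $r\in(0,1]$, linked to every point of

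$$\mathcal N_r(x^*)=\{x:\ \|x-x^*\|\le r,\ \ h(x)\le h(x^*)+r\}.$$

Given $x^*$ and such an $r$, let $J\ge1$ be the least integer such that among any $J+1$ points of $\mathcal N_r(x^*)$ two are linked. Put $J=\infty$ if there is none.

A piecewise convex function is locally star-convex, and for small $r$ the number $J$ is at most the number of pieces active at $x^*$. Indeed, for small $r$, lower semicontinuity makes every piece inactive at $x^*$ exceed $h(x^*)+r$ within distance $r$ of $x^*$. Each point of $\mathcal N_r(x^*)$ therefore shares an active piece with $x^*$. Two points that share an active piece are linked.

**Example 1.3.**

1. The regularizers of Yang and Li (2023) are $h(x)=\sum_i f(x_i)$, where $f$ is lower semicontinuous and is convex on each of finitely many intervals covering $\mathbb R$. They include the capped-$\ell^1$, indicator and $\ell^0$ penalties. They satisfy Definition 1.1, because $f$ is the minimum of the closures of its restrictions to these intervals.
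2. The cardinality constraint, the trimmed Lasso, the group $\ell^0$ penalty, complementarity constraints and the Potts penalty $\lambda\,|\{i:x_i\ne x_{i+1}\}|$ are piecewise convex but not separable. All have tractable proximal mappings.

### 1.1 Main Assumption

**Assumption 1.**

- (a) $g$ is convex and $\nabla g$ is $L$-Lipschitz, with $L>0$.
- (b) $h$ is proper, lower semicontinuous and locally star-convex.
- (c) $F(x^{(0)})<\infty$, and $\{x:F(x)\le F(x^{(0)})\}$ is bounded.

Assumption 1 follows from parts (a) and (b) of the main assumption of Yang and Li. They also require bounded subgradients, negative curvature at the continuous endpoints of $f$, and a nonvanishing gradient on every hyperplane $\{x_i=q\}$ with $q$ such an endpoint.

The last condition is restrictive. For least squares, $\partial_i g$ takes every real value on $\{x_i=q\}$ unless column $i$ of the design is orthogonal to the other columns. The condition thus excludes capped-$\ell^1$ regression with any nonorthogonal design. We use none of these three conditions.

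### 1.2 Main Results and Contributions

We introduce Bisection Proximal Gradient Descent (BPGD), whose only parameter is $L$.

1. Under Assumption 1, the whole BPGD sequence converges to a local minimizer $x^*$, and
$$F(x^{(k)})-F(x^*)=o(1/k^2),$$
where $k$ counts gradient evaluations (Theorem 4.4). The accompanying local bound has an absolute constant, independent of the dimension and of the number of pieces. For separable regularizers we also recover finite identification of the pieces (Corollary 4.5).

2. The analysis allows the iterates to change pieces infinitely often. The first $k$ iterations use $O(k\min\{J,\log k\})$ proximal evaluations. For piecewise convex $h$, the rate is therefore $o(1/k^2)$ even when all oracle calls are counted.

| | Yang and Li (2023), Theorem 4.4 | This paper |
|---|---|---|
| Regularizer | separable, piecewise convex | any piecewise convex or locally star-convex function |
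| Endpoint conditions | required | none |
| Access to $h$ | endpoints and a surrogate for each piece | values and proximal mapping |
| Step size | depends on $d$ and the endpoint constants | $1/(2L)$ and $1/(4L)$ |
| Iterates | limit points on the final pieces; critical under an extra condition | converge to a local minimizer |
| Rate | $O(1/k^2)$ | $o(1/k^2)$ |

For general nonconvex $h$, the asymptotic rates of Li and Lin (2015) rest on the KŁ property. For the $\ell^0$ penalty, Yang and Yu (2019) obtain $O(1/k^2)$ without it. Bian and Wu (2023) obtain $o(1/k^2)$ and convergence to a local minimizer for that penalty, matching the convex rate of Attouch and Peypouquet (2016). These $\ell^0$ arguments use eventual constancy of the support. Bian, Tao and Wu (2026) obtain $O(1/k)$ for structured cardinality penalties with a nonsmooth loss.

The functions of Definition 1.1 are called min-convex by Dao and Tam (2019), who prove local convergence of unaccelerated proximal methods for them. Our localization near a fixed point follows the same idea. Alcantara and Lee (2022, 2023) accelerate methods for sparsity constraints and unions of convex sets, by extrapolating within a piece or by solving on an identified piece. To our knowledge, no accelerated rate was known for the whole class without a KŁ or growth condition.

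Our search is related to acceleration for smooth star-convex objectives. Nesterov et al. (2021) replace convexity between iterates by an exact line search. Hinder, Sidford and Sohoni (2020) implement the search by bisection, at a logarithmic cost in gradient evaluations. Wang and Wibisono (2023) avoid the search by randomization, and Martínez-Rubio (2025) treats convex constraints. We take the idea of searching along the extrapolation segment from this line of work. What is new is that the search handles a nonconvex proximal term, needs no further gradients, and has constant amortized cost when $J<\infty$.

### 1.3 Notations

The norm is Euclidean, and $\mathbb B(x,r)$ is the closed ball. Throughout, $s=1/(4L)$, and $C$ denotes an absolute constant whose value may change. We write

$$\operatorname{prox}_{\gamma h}(w)=\operatorname*{argmin}_u\Big\{h(u)+\frac1{2\gamma}\|u-w\|^2\Big\}.$$

Assumption 1 implies that $F$ is bounded below. Since $h\ge\inf F-g$, this set is nonempty for $\gamma<1/L$. The algorithm may use any of its elements.

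## 2 Roadmap to Fast Convergence by BPGD

The convex analysis of acceleration (Beck and Teboulle, 2009) compares each new point with the minimizer and with the previous point. Near $x^*$, star-convexity preserves the first comparison. The second can fail whenever the piece changes. Yang and Li show that each change lowers $F$ by a fixed amount, so that changes eventually stop. This argument does not extend to nonseparable regularizers. For example, many pieces of the constraint $\|x\|_0\le m$ meet at a minimizer with fewer than $m$ nonzero entries.

BPGD replaces the second comparison using two components.

The first is a search along the extrapolation segment, with $g$ replaced by its tangent at the far end. At the near end the tangent lies below $g$ by some amount $D$. This error also adds $D$ to the guaranteed average slope along the segment, and the larger slope pays for the error.

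The second is a reserve $B$, which stores surplus decrease of the potential function and sets the tolerance of the search. Every $J$ unsuccessful halvings multiply the next reserve by at least $4/3$. The reserve is bounded and can shrink only by a constant factor per iteration, so searches are short on average.

## 3 ALGORITHMS

### 3.1 The Frozen Model and the Slope Search

Fix $x\in\operatorname{dom}h$ and a direction $\Delta$. Put

$$y=x+\Delta,\qquad \ell(u)=g(y)+\langle\nabla g(y),u-y\rangle,\qquad D=g(x)-\ell(x)\ge0.$$

To *evaluate* $t\in[0,1]$ means to compute

$$y_t=x+t\Delta,\qquad p_t\in\operatorname{prox}_{sh}\big(y_t-s\nabla g(y)\big),\qquad G_t=\frac{y_t-p_t}{s},$$

together with

$$\varphi(t)=\ell(p_t)+h(p_t)+\frac s2\|G_t\|^2=\min_u\Big\{\ell(u)+h(u)+\frac1{2s}\|u-y_t\|^2\Big\}.\tag{2}$$

Every evaluation uses the same $g(y)$ and $\nabla g(y)$.

**Algorithm 1: Slope-Search$(\tau)$**

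1. Put $\psi(t)=\varphi(t)+2\tau t$ and $I=[0,1]$. Evaluate $0$ and $1$.
2. Let $\sigma$ be the secant slope of $\psi$ over $I$. If some evaluated $t$ satisfies $\langle G_t,\Delta\rangle+2\tau\ge\sigma/2$, return $(t,\sigma)$.
3. Otherwise evaluate the midpoint of $I$. Replace $I$ by a half on which $\psi$ has the larger secant slope, and go to line 2.

### 3.2 Bisection Proximal Gradient Descent

**Algorithm 2: BPGD$(x^{(0)})$**

For $N=1,2,4,\dots$, run the following *epoch* of $2N$ iterations.

1. Set $x\leftarrow z_N:=x^{(2N-2)}$.
2. Perform $N$ *plain iterations*: replace $x$ by a point of $\operatorname{prox}_{2sh}(x-2s\nabla g(x))$.
3. Set $v\leftarrow x$, $A\leftarrow2sN$ and $B\leftarrow N^{-2}$.
4. Perform $N$ *accelerated iterations*. In each, put
$$a=\sqrt{\frac{sA}2},\qquad\Delta=\frac a{12A}(v-x),\qquad\tau=\frac B{24A}.$$
   - If $\varphi(1)\le F(x)-\tau$, take a *saving step*:
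   $$(x,B)\leftarrow\big(p_1,\ B+A(F(x)-\varphi(1))\big).$$
   - Otherwise obtain $(t,\sigma)$ from Slope-Search$(\tau)$, reusing the evaluation at $1$, and take a *momentum step*:
   $$(x,v,A,B)\leftarrow\big(p_t,\ v-aG_t,\ A+a,\ A\sigma+N^{-2}\big).$$

After the $k$-th iteration overall, set $x^{(k)}=x$ if $F(x)\le F(x^{(k-1)})$, and $x^{(k)}=x^{(k-1)}$ otherwise.

Each iteration uses one gradient and at most two values of $g$.

## 4 Convergence Analysis

Assumption 1 is in force throughout. All proofs are in the appendix. The first lemma describes the output and the cost of the search.

**Lemma 4.1 (Slope search).** Let $\tau>0$ and $\varphi(1)>F(x)-\tau$. Algorithm 1 stops, at the latest when the number $n$ of halvings satisfies $2^n\ge\|\Delta\|^2/(s\tau)$. Its output satisfies

$$\sigma\ge D+\tau,\qquad\langle G_t,\Delta\rangle\ge\frac\sigma2-2\tau,\qquad F(p_t)\le F(x)+2\sigma-\frac s4\|G_t\|^2.\tag{3}$$

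Suppose also that among any $J+1$ of the computed proximal points two are linked. Then

$$\sigma\ge(4/3)^{\lfloor n/J\rfloor}\,\tau,\tag{4}$$

and $n=0$ if $J=1$.

By Assumption 1(c), the sequence $(z_N)$ has a limit point $x^*$, which lies in $\operatorname{dom}h$ by lower semicontinuity. Fix $r$ and $J$ as in Definition 1.2, and put

$$F^*=F(x^*),\qquad\mathcal N=\mathcal N_r(x^*),\qquad\rho=\frac r{5(1+L+\|\nabla g(x^*)\|)},\qquad Q_N=\|z_N-x^*\|^2+\frac4N.$$

**Lemma 4.2 (Localization).** We have $F(x^{(k)})\downarrow F^*$ and $x^*\in\operatorname{prox}_{2sh}(x^*-2s\nabla g(x^*))$. The point $x^*$ is a local minimizer of $F$, and $F\ge F^*$ on $\mathcal N$. Moreover:

- (i) $\operatorname{prox}_{sh}(y'-s\nabla g(y))\subseteq\mathcal N$ for all $y,y'\in\mathbb B(x^*,\rho)$.
- (ii) If a plain iteration of BPGD starts at $x\in\mathbb B(x^*,\rho)$ with $F(x)\le F^*+L\rho^2/2$, then it ends in $\mathcal N$.

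**Lemma 4.3 (One epoch).** Suppose $N\ge2^{12}$, $(1+1/N)Q_N\le\rho^2$ and $F(z_N)\le F^*+L\rho^2/2$. Then

$$\|x-x^*\|^2\le(1+1/N)Q_N\ \text{ throughout epoch }N,\qquad F(z_{2N})-F^*\le\frac{CLQ_N}{N^2}.\tag{5}$$

The epoch uses at most $3N+N\min\{20J,\,2\log_2N\}$ proximal evaluations. If $J=1$, it uses at most two per iteration.

We can now state the main result.

**Theorem 4.4 (Convergence rate of BPGD).** Under Assumption 1, the following statements hold.

1. The sequence $(x^{(k)})$ converges to $x^*$. This point is a local minimizer of $F$, and hence a critical point.
2. $F(x^{(k)})-F(x^*)=o(1/k^2)$.
3. There is an epoch $N_0\ge2^{12}$ with $4Q_{N_0}\le\rho^2$ and $F(z_{N_0})\le F^*+L\rho^2/2$. For any such epoch, with $k_0=2N_0-2$,
$$F(x^{(k)})-F(x^*)\le\frac{CL}{k^2}\Big(\|x^{(k_0)}-x^*\|^2+\frac1{k_0}\Big)\qquad\text{for all }k\ge2k_0+2.\tag{6}$$
Iterations $k_0+1,\dots,k$ use at most $Ck\min\{J,\log k\}$ proximal evaluations.

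For a separable regularizer as in Example 1.3(1), we define the pieces as follows. First discard every endpoint near which $f$ is convex; under the assumptions of Yang and Li there are none. Assign each remaining endpoint to the interval on its left if $f$ is left continuous there. Otherwise assign it to the interval on its right if $f$ is right continuous there, and otherwise make it a piece by itself. Let $P(x)$ list the pieces that contain the coordinates of $x$.

**Corollary 4.5 (Piecewise convex regularizers).** Let $h$ be piecewise convex. Then $x^*$ is a global minimizer of $g+h_j$ for every piece $h_j$ active at $x^*$. The rate $o(1/k^2)$ also holds when $k$ counts all evaluations of $g$, $\nabla g$, $h$ and the proximal mapping.

If $h$ is as in Example 1.3(1), then for all large $k$ each iteration uses at most two proximal evaluations, and

$$P(x^{(k)})=P(x^*),\qquad F(x^*)=\min\{F(x):P(x)=P(x^*)\}.$$

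**Remark 4.6.** The proof of Theorem 4.4 uses star-convexity only at one limit point of $(z_N)$. Elsewhere $h$ need only be lower semicontinuous.

**Remark 4.7.** The entry time $k_0$ depends on the instance, as it does in the theorem of Yang and Li. We have not optimized $C$, and the value given by the proof is large. Our results concern BPGD and make no new claim about their algorithm.

**Roadmap of the proof of Theorem 4.4.** Step 1 iterates the distance bound in (5) to show that an epoch starting close to $x^*$ confines all later iterates. Step 2 deduces convergence and then the rates. Step 3 sums the proximal evaluations over the epochs.

## 5 CONCLUSION

Local acceleration for a smooth convex loss with a piecewise convex regularizer requires no separability, no endpoint conditions and no access to the pieces. BPGD converges to a local minimizer at rate $o(1/k^2)$ on this whole class, with a bounded average number of oracle calls per iteration. For locally star-convex regularizers with $J=\infty$, we leave open whether a deterministic method can avoid the logarithmic factor in the number of proximal evaluations.

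## A Proofs

We first record versions of the usual proximal inequalities that need only two linked points.

**Lemma A.1.** Let $\ell$ be the tangent of $g$ at a point $y$, and put $b=g-\ell\ge0$.

- (a) If $p\in\operatorname{prox}_{\gamma h}(w)$ and $u$ is linked to $p$, then $h(u)\ge h(p)+\gamma^{-1}\langle w-p,u-p\rangle$.
- (b) $b(u')\le2b(u)+L\|u'-u\|^2$ for all $u,u'$.
- (c) If $\gamma\le1/(2L)$, $p\in\operatorname{prox}_{\gamma h}(y'-\gamma\nabla g(y))$ and $u$ is linked to $p$, then
$$2\gamma\big(F(p)-F(u)\big)+\|p-u\|^2\le\|y'-u\|^2+4\gamma\,b(y').\tag{7}$$

*Proof.* (a) Compare $p$ with $p+\theta(u-p)$ in the proximal problem. Since the points are linked,

$$0\le\theta\big(h(u)-h(p)\big)+\frac\theta\gamma\langle p-w,u-p\rangle+\frac{\theta^2}{2\gamma}\|u-p\|^2.$$

Divide by $\theta$ and let $\theta\downarrow0$.

(b) The function $b$ is nonnegative with $L$-Lipschitz gradient, so $\|\nabla b(u)\|^2\le2Lb(u)$. The descent lemma and Young's inequality give

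$$b(u')\le b(u)+\frac{\|\nabla b(u)\|^2}{2L}+L\|u'-u\|^2\le 2b(u)+L\|u'-u\|^2.$$

(c) By (a),

$$F(u)\ge\ell(u)+h(u)\ge\ell(p)+h(p)+\gamma^{-1}\langle y'-p,u-p\rangle.\tag{8}$$

Hence

$$2\gamma\big(F(p)-F(u)\big)\le2\gamma b(p)+\|y'-u\|^2-\|p-u\|^2-\|p-y'\|^2.$$

By (b) and $2\gamma L\le1$, we have $2\gamma b(p)\le4\gamma b(y')+\|p-y'\|^2$. This proves (7). ∎

In the notation of Section 3.1, $b$ is convex with $b(x)=D$ and $b(y)=0$. So $b(y_t)\le(1-t)D$. Combining (2), Lemma A.1(b) and $Ls=1/4$ gives

$$F(p_t)=\varphi(t)-\frac s2\|G_t\|^2+b(p_t)\le\varphi(t)+2(1-t)D-\frac s4\|G_t\|^2.\tag{9}$$

In particular, $F(p_1)\le\varphi(1)$.

### A.1 Proof of Lemma 4.1

Let $I_i$ be the interval after $i$ halvings, and let $\sigma_i$ be the secant slope of $\psi$ over it. The sequence $(\sigma_i)$ is nondecreasing. The half discarded from $I_i$ has secant slope $2\sigma_i-\sigma_{i+1}\le\sigma_i$.

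Taking $u=x$ in (2) gives $\varphi(0)\le F(x)-D$. Therefore

$$\sigma_0=\varphi(1)-\varphi(0)+2\tau\ge D+\tau.$$

**Termination.** Write $I_i=[t,t']$. Taking $u=p_t$ in the minimum that defines $\varphi(t')$ gives

$$\varphi(t')\le\varphi(t)+(t'-t)\langle G_t,\Delta\rangle+\frac{(t'-t)^2}{2s}\|\Delta\|^2.$$

Thus $\langle G_t,\Delta\rangle+2\tau\ge\sigma_i-2^{-i}\|\Delta\|^2/(2s)$. Since $\sigma_i\ge\tau$, the stopping test holds once $2^i\ge\|\Delta\|^2/(s\tau)$.

**Proof of (3).** The first inequality follows from $\sigma\ge\sigma_0$, and the second is the stopping test. The evaluated points divide $[0,1]$ into the final interval and the discarded halves. All of these have secant slope at most $\sigma$. Hence the returned $t$ satisfies

$$\varphi(t)\le\psi(t)\le\psi(0)+\sigma t\le F(x)-D+\sigma.$$

Now (9) and $D\le\sigma$ give the third inequality.

**Proof of (4).** Suppose that $t'<t$ are evaluated and that $p_{t'}$ and $p_t$ are linked. Apply the second inequality of (8) with $p=p_t$ and $u=p_{t'}$. Since $p_{t'}-p_t=(t'-t)\Delta-s(G_{t'}-G_t)$, we obtain

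$$\varphi(t')\ge\varphi(t)+(t'-t)\langle G_t,\Delta\rangle+\frac s2\|G_{t'}-G_t\|^2.$$

Consequently,

$$\langle G_t,\Delta\rangle+2\tau\ge\frac{\psi(t)-\psi(t')}{t-t'}.\tag{10}$$

Now suppose that the stopping test fails after $i+J-1$ halvings, and put $\sigma'=\sigma_{i+J-1}$. At that moment $I_i$ contains $J+1$ evaluated points. They divide $I_i$ into intervals whose secant slopes are all at least $2\sigma_i-\sigma'$.

Two of the corresponding proximal points are linked. By (10), some evaluated $t$ therefore has $\langle G_t,\Delta\rangle+2\tau\ge2\sigma_i-\sigma'$. Since the test fails, $2\sigma_i-\sigma'<\sigma'/2$, that is,

$$\sigma_{i+J-1}>\tfrac43\,\sigma_i.$$

This is impossible when $J=1$, so $n=0$ in that case. In general, it applies for $i=0,J,\dots,(\lfloor n/J\rfloor-1)J$. Together with monotonicity and $\sigma_0\ge\tau$, this gives (4). ∎

### A.2 Proof of Lemma 4.2

The values $F(x^{(k)})$ decrease to a finite limit $F_\infty$. Every value taken by the variable $x$ satisfies $F(x)\ge F_\infty$.

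Consider a plain iteration from $x$ to $x^+$. For every $u$,

$$h(x^+)+\langle\nabla g(x),x^+-x\rangle+L\|x^+-x\|^2\le h(u)+\langle\nabla g(x),u-x\rangle+L\|u-x\|^2.\tag{11}$$

Taking $u=x$ and using the descent lemma gives

$$F(x^+)\le F(x)-\frac L2\|x^+-x\|^2.\tag{12}$$

Let $z_N^+$ be the result of the first iteration of epoch $N$. By (12), $z_N^+-z_N\to0$ and $F(z_N^+)\to F_\infty$. Along a subsequence with $z_N\to x^*$, we thus have $h(z_N^+)\to F_\infty-g(x^*)$.

This limit is at least $h(x^*)$ by lower semicontinuity. It is at most $h(x^*)$ by (11) with $u=x^*$. Hence $F_\infty=F^*$, and passing to the limit in (11) gives

$$h(u)\ge h(x^*)-\langle\nabla g(x^*),u-x^*\rangle-L\|u-x^*\|^2\qquad\text{for all }u.\tag{13}$$

This says that $x^*\in\operatorname{prox}_{2sh}(x^*-2s\nabla g(x^*))$.

Every $u\in\mathcal N$ is linked to $x^*$. Lemma A.1(a) therefore gives $h(u)\ge h(x^*)-\langle\nabla g(x^*),u-x^*\rangle$, and convexity of $g$ gives $F(u)\ge F^*$. If $u\notin\mathcal N$ is close enough to $x^*$, then $h(u)>h(x^*)+r$, so $F(u)>F^*$ by continuity of $g$. Thus $x^*$ is a local minimizer.

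Write $\Gamma=\|\nabla g(x^*)\|$, and note that $\rho\le1/5$.

(i) Let $p\in\operatorname{prox}_{sh}(y'-s\nabla g(y))$. Put

$$e=p-x^*,\qquad\omega=y'-x^*-s\big(\nabla g(y)-\nabla g(x^*)\big),$$

so that $\|\omega\|\le5\rho/4$. Comparing $p$ with $x^*$ in the proximal problem gives

$$h(p)-h(x^*)\le-\langle\nabla g(x^*),e\rangle+4L\langle\omega,e\rangle-2L\|e\|^2.$$

Together with (13), this yields $\|e\|\le4\|\omega\|\le5\rho\le r$. The same display then gives

$$h(p)-h(x^*)\le5\Gamma\rho+2L\|\omega\|^2\le5(\Gamma+L)\rho\le r.$$

(ii) By (12) and $F(x^+)\ge F^*$, we have $\|x^+-x\|\le\rho$. Hence $\|x^+-x^*\|\le2\rho\le r$. Convexity of $g$ gives

$$h(x^+)-h(x^*)=F(x^+)-F^*-\big(g(x^+)-g(x^*)\big)\le\frac{L\rho^2}2+2\Gamma\rho\le r.\qquad∎$$

### A.3 Proof of Lemma 4.3

Write $Q=Q_N$.

**Plain iterations.** By (12), $F(x)$ does not increase during these iterations. If one starts in $\mathbb B(x^*,\rho)$, it ends in $\mathcal N$ by Lemma 4.2(ii). Then (7), with $\gamma=2s$, $y=y'=x$ and $u=x^*$, gives

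$$4s\big(F(x^+)-F^*\big)+\|x^+-x^*\|^2\le\|x-x^*\|^2.$$

By induction, all plain iterates lie within distance $\|z_N-x^*\|\le\rho$ of $x^*$. Summing shows that the last one satisfies

$$2sN\big(F(x)-F^*\big)+\tfrac12\|x-x^*\|^2\le\tfrac12\|z_N-x^*\|^2.\tag{14}$$

**The potential.** During the accelerated iterations, define

$$\mathcal E=A\big(F(x)-F^*\big)+\tfrac12\|v-x^*\|^2+B.$$

All three terms are nonnegative. Since $A\ge2sN\ge2s$, we always have $a\le A/2$.

Let $j$ be the number of momentum steps taken so far in the epoch, and let $\Sigma$ be the sum of their values of $D$. We prove by induction that

$$\mathcal E+2sN\Sigma\le\tfrac12\|z_N-x^*\|^2+\frac{j+1}{N^2},\qquad\|x-x^*\|^2\le Q+4s\Sigma.\tag{15}$$

These inequalities hold initially by (14). Since $j\le N$, the right side of the first is at most $Q/2$. So (15) implies

$$\|v-x^*\|^2\le Q,\qquad B\le Q/2\le1,\qquad\|x-x^*\|^2\le Q+4s\Sigma\le(1+1/N)Q\le\rho^2.\tag{16}$$

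Assume (15) before an iteration, and mark updated quantities by $+$. Every $y_t$ is a convex combination of $x$ and $v$. Hence $\|y_t-x^*\|^2\le Q+4s\Sigma\le\rho^2$. By Lemma 4.2(i), every computed $p_t$ lies in $\mathcal N$. Thus (7) gives

$$2s\big(F(p_t)-F^*\big)+\|p_t-x^*\|^2\le\|y_t-x^*\|^2+4s(1-t)D.\tag{17}$$

The last term vanishes for a saving step and is at most $4sD$ for a momentum step. Since $F(p_t)\ge F^*$, the second inequality of (15) is preserved.

For a saving step, $F(p_1)\le\varphi(1)$ gives $\mathcal E^+\le\mathcal E$. So the first inequality is preserved too.

Now consider a momentum step, and write $G=G_t$. Substituting $p_t=y_t-sG$ in (17) gives

$$F(p_t)-F^*\le\langle G,y_t-x^*\rangle+2D.\tag{18}$$

Since $a^2=sA/2$, the update of $v$ gives

$$\tfrac12\|v^+-x^*\|^2-\tfrac12\|v-x^*\|^2=-a\langle G,v-x^*\rangle+\frac{sA}4\|G\|^2.\tag{19}$$

Add $A$ times the last inequality of (3), $a$ times (18), and (19). The terms in $\|G\|^2$ cancel, leaving

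$$(\mathcal E^+-B^+)-(\mathcal E-B)\le2A\sigma+2aD-a\langle G,v-y_t\rangle.\tag{20}$$

Here $2aD\le A\sigma$. Also $a(v-y_t)=(12A-at)\Delta$, and $10A\le12A-at\le12A$. By (3),

$$a\langle G,v-y_t\rangle\ge(12A-at)\Big(\frac\sigma2-2\tau\Big)\ge5A\sigma-24A\tau=5A\sigma-B.$$

The right side of (20) is therefore at most $B-2A\sigma$. Since $B^+=A\sigma+N^{-2}$,

$$\mathcal E^+\le\mathcal E-A\sigma+N^{-2}\le\mathcal E-2sND+N^{-2}.$$

This completes the induction. The distance bound in (5) follows from (16).

**The number of momentum steps.** Let $N_s$ and $N_m$ be the numbers of saving and momentum steps, so that $N_s+N_m=N$. A saving step multiplies $B$ by at least $25/24$.

All computed proximal points lie in $\mathcal N$, so (4) applies. A momentum step with $n$ halvings thus has

$$B^+\ge A\sigma\ge\frac1{24}\Big(\frac43\Big)^{\lfloor n/J\rfloor}B.$$

When $J=\infty$, the exponent is read as $0$ and the inequality follows from (3). The reserve starts at $N^{-2}$ and never exceeds $1$. Taking logarithms gives

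$$N_s\ln\frac{25}{24}+\ln\frac43\sum_{\text{momentum steps}}\lfloor n/J\rfloor\le N_m\ln24+2\ln N.\tag{21}$$

In particular, $N_s\le80N_m+50\ln N$. For $N\ge2^{12}$ we have $50\ln N\le0.19N$, and hence $N_m\ge N/100$.

Each momentum step increases $\sqrt A$ by

$$\frac a{\sqrt{A+a}+\sqrt A}\ge\frac{\sqrt{s/2}}{1+\sqrt{3/2}}\ge\frac{\sqrt s}4.$$

At the end of the epoch, therefore, $A\ge N_m^2/(64L)$. By (15),

$$F(z_{2N})-F^*\le F(x)-F^*\le\frac Q{2A}\le\frac{32LQ}{N_m^2}\le\frac{CLQ}{N^2}.$$

**Proximal evaluations.** Apart from halvings, the epoch uses at most $3N$ proximal evaluations. By (21), $\sum\lfloor n/J\rfloor\le19N$. So there are at most $20JN$ halvings when $J$ is finite.

For any $J$, we always have $B\ge N^{-2}$ and $\|v-x\|\le2\rho\le1$. Hence

$$\frac{\|\Delta\|^2}{s\tau}=\frac{\|v-x\|^2}{12B}\le N^2.$$

By Lemma 4.1, each search makes at most $2\log_2N$ halvings, and it makes none if $J=1$. ∎

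### A.4 Proof of Theorem 4.4

**Step 1.** Along a subsequence, $Q_N\to0$. By Lemma 4.2, $F(z_N)\downarrow F^*$. So epochs $N_0$ as in part 3 exist, and $Q_{N_0}$ can be made arbitrarily small. Fix one.

Whenever Lemma 4.3 applies to epoch $N$, it gives

$$Q_{2N}\le(1+1/N)Q_N+2/N.$$

The sum of $1/N$ over all epochs $N\ge N_0$ is $2/N_0$. By induction, every such epoch satisfies

$$(1+1/N)Q_N\le\exp(2/N_0)\big(Q_{N_0}+4/N_0\big)\le4Q_{N_0}\le\rho^2.\tag{22}$$

The condition on $F(z_N)$ persists by monotonicity. Thus Lemma 4.3 applies to all epochs $N\ge N_0$.

**Step 2.** By (5) and (22), $\|x^{(k)}-x^*\|^2\le4Q_{N_0}$ for all $k\ge k_0$. Since $Q_{N_0}$ can be made arbitrarily small, $x^{(k)}\to x^*$. With Lemma 4.2, this proves part 1. It also shows that $Q_N\to0$ along the whole sequence of epochs.

For $k\ge2k_0+2$, let $N\ge N_0$ be the last epoch completed by iteration $k$. Then $4N-2\le k<8N$, so

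$$F(x^{(k)})-F^*\le F(z_{2N})-F^*\le\frac{CLQ_N}{k^2}.$$

Part 2 follows from $Q_N\to0$. Inequality (6) follows from

$$Q_N\le4Q_{N_0}\le4\|x^{(k_0)}-x^*\|^2+32/k_0.$$

**Step 3.** The values of $N$ for the epochs begun by iteration $k$ sum to at most $k+2$. Summing the bound of Lemma 4.3 over those with $N\ge N_0$ gives the stated number of proximal evaluations. ∎

### A.5 Proof of Corollary 4.5

If $h_j$ is active at $x^*$, then $g+h_j\ge F$, with equality at $x^*$. So $x^*$ is a local minimizer of the convex function $g+h_j$, and therefore a global one. For small $r$ we have $J<\infty$. By Lemma 4.1, the first $k_0$ iterations use finitely many oracle calls. By Theorem 4.4, the first $k$ iterations therefore use $O(k)$ calls in total. This proves the first two claims.

Now let $h(x)=\sum_i f(x_i)$. At each remaining endpoint $q$, the one-sided limits of $f$ exist in $(-\infty,+\infty]$ by convexity. They are at least $f(q)$ by lower semicontinuity.

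If $f$ is continuous at $q$, its one-sided derivatives, which may be infinite, satisfy $f'_-(q)>f'_+(q)$. Otherwise $f$ would be convex near $q$. No coordinate of $x^*$ equals such a $q$, because local minimality in coordinate $i$ would give

$$f'_-(q)\le-\partial_ig(x^*)\le f'_+(q).$$

Hence $f$ jumps upward on each side of $x_i^*$ on which nearby points lie outside the piece of $x_i^*$. So there is $\eta>0$ such that, for every $i$, we have $f(t)\ge f(x_i^*)+\eta$ for all $t$ near $x_i^*$ and outside its piece.

For $x$ near $x^*$, lower semicontinuity shows that the other coordinates lower $h$ by at most $\eta/2$ in total. For small $r<\eta/2$, it follows that

$$\mathcal N_r(x^*)\subseteq\mathcal C:=\{x:P(x)=P(x^*)\}.$$

The set $\mathcal C$ is convex and $h$ is convex on it. Thus $J=1$ for this $r$, and Lemma 4.3 gives the bound of two proximal evaluations per iteration.

Since $x^{(k)}\to x^*$ and $h(x^{(k)})\to h(x^*)$, the iterates eventually lie in $\mathcal N_r(x^*)\subseteq\mathcal C$. Finally, $F$ is convex on $\mathcal C$, so its local minimizer $x^*$ minimizes it over $\mathcal C$. ∎
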